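\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Abar}{\bar{A}}
\newcommand{\zbar}{\bar{z}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\dy}{d_{\bar y}}
\newcommand{\dz}{d_{\bar z}}
\newcommand{\eps}{\varepsilon}
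\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tf}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian Smoothing Gives a Short Proof of Latent State Recovery\\ by Two-Layer Auto-Regressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained to predict the outputs of a dynamical system may come to represent its hidden state. Sattar et al.\ recently proved this for two-layer linear models: after empirical risk minimization on one trajectory, the hidden layer matches the Kalman state estimate up to a change of basis. We give a short, self-contained proof of their theorem, with the same error rate and the same sample size requirement. It has three steps. First, a Gaussian smoothing inequality bounds the prediction error. Second, the same inequality gives persistence of excitation. Finally, an explicit change of basis turns parameter error into state error by one identity. The proof needs no covering numbers, no imported concentration theorem and no Procrustes bound. Its constants are explicit, and it also applies to hidden layers wider than the state.
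\end{abstract}

\section{Introduction}

Sequence models are trained to predict observations, and it is natural to ask whether they also learn the state that generates them. For linear systems with Gaussian noise the question is precise, because the best estimate of the state is known to be the Kalman filter. Sattar, Choi, Maynard-Zhang, Jedra, Fazel and Dean \cite{SCM26} answered it for a two-layer linear network $\zbar\mapsto G_2G_1\zbar$ that predicts future outputs from a window $\zbar$ of past data. Their main result, Theorem~4 of that paper, says that after training on $T$ samples the activation $\hat G_1\zbar$ is within order $T^{-1/2}\norm{\zbar}$ of the Kalman estimate, up to logarithms and a similarity transform.

The theorem has to deal with a non-convex estimator, overlapping prediction windows, and data that need not mix. Its original proof uses a separate body of theory for each of three tasks, as summarized in Table~\ref{tab:compare}. In this paper, we carry out the first two tasks with one elementary inequality and the third with a left inverse. Our contributions are the following:
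\begin{itemize}
\item We obtain both the prediction error bound and persistence of excitation by perturbing a parameter with Gaussian noise and applying Jensen's inequality. The argument works on the covariates themselves, so one of the three conditions on the history length in \cite{SCM26} disappears (Section~\ref{sec:stat}).
\item We take the similarity transform to be $S=\Ocal^\dagger\hat G_2$, where $\Ocal$ is the observability matrix. This gives latent state recovery for any hidden dimension, and Theorem~4 of \cite{SCM26} as a special case (Section~\ref{sec:latent}).
\end{itemize}
Complete proofs are in the appendix. The only result quoted is the innovation form of the Kalman filter, which is part of the setting (Section~\ref{sec:setting}).

\begin{table}[ht]
\caption{Ingredients of the two proofs.}\label{tab:compare}
\centering\small
\begin{tabular}{p{2.5cm}p{7.3cm}p{4.6cm}}
\toprule
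Task & Sattar et al.\ \cite{SCM26} & This paper\\
\midrule
Prediction error & Covering number of low-rank matrices \cite{RFP10}, a Lipschitz estimate with tail bounds on the noise, blocking with H\"older's inequality, a maximal inequality & One martingale and Lemma~\ref{lem:smooth}\\[1ex]
Persistence of excitation & Reduction to an ARX model in companion form, control of the resulting bias, Theorems 5.2 and 5.4 of \cite{ZTL23} & One scalar Gaussian integral and Lemma~\ref{lem:smooth}\\[1ex]
State recovery & Rebalancing, a symmetric dilation, the Procrustes bounds of \cite{TBS16} & The identity \eqref{eq:identity}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

The closest work is \cite{SCM26}, which contains the only earlier proof of the theorem that we know of. The model, the theorem, and the route from prediction error to parameter error to state error are theirs. Like them, we begin from an offset form of the least-squares inequality, following Liang et al.\ \cite{LRS15} and Ziemann et al.\ \cite{ZSM22}. We use none of the lemmas of \cite{SCM26}.

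Our smoothing lemma is the Gaussian case of the PAC-Bayes inequality \cite{McA99,Cat07}, and both of its uses here have precedents. Oliveira \cite{Oli16} and Mourtada \cite{Mou22} applied that inequality to the smallest eigenvalue of a sample covariance, and Tu et al.\ \cite{TFS22} extended the method to trajectories. Conditioning on the distant past to find fresh excitation is the idea of Simchowitz et al.\ \cite{SMT18}. Ziemann \cite{Zie22} implemented it for Gaussian processes with a Laplace transform and a net. For the noise term, Ziemann \cite{Zie24b} and Chugg \& Ramdas \cite{CR25} derived self-normalized martingale bounds from the PAC-Bayes inequality. Perturbing the two factors of a bilinear form independently is a device of Catoni \& Giulini \cite{CG17}, also used by Zhivotovskiy \cite{Zhi21}, and Alquier \cite{Alq13} analyzed priors on the factors in Bayesian reduced-rank regression. What we add is a combination of these ideas that proves the whole theorem directly. A different short argument, due to Ziemann \cite{Zie24a}, treats fully observed auto-regressions in expectation and does not cover the present setting.

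Finally, finite-sample analyses of realization algorithms often align estimated and true factors by an orthogonal matrix, using \cite{TBS16}; see \cite{OO19,TP19}. Relating two realizations through a left inverse of the observability matrix is classical \cite{VODM96}, and a non-orthogonal alignment appears in the finite-sample analysis of \cite{ZNQ25}. Our observation is that the left inverse already gives the dependence on the Hankel matrix claimed in \cite{SCM26}.

\section{Setting: Linear Dynamics and Filter}\label{sec:setting}

We work in the setting of \cite{SCM26}. The state $x_t\in\R^n$, input $u_t\in\R^p$ and output $y_t\in\R^m$ obey
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t\ge0.
\end{equation}
The learner sees $\{(u_t,y_t)\}_{t=0}^{T+H}$ and nothing else.

\begin{assumption}\label{as:gauss}
On the training trajectory, the vectors $w_t,v_t,u_t$, $t\ge0$, are mutually independent centered Gaussians with positive definite covariances $\Sigma_w,\Sigma_v,\Sigma_u$.
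\end{assumption}

\begin{assumption}\label{as:sys}
The spectral radius of $A$ is at most one, $(A,C)$ is observable, and $(A,\Sigma_w^{1/2})$ is stabilizable.
\end{assumption}

\noindent{\bf Notation:} We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\tf{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product. The $n$-th largest singular value of $X$ is $\sigma_n(X)$, and its pseudo-inverse is $X^\dagger$. The covariance of a random vector $z$ is $\Sigma[z]$. We put $\Log x:=\max\{1,\log x\}$. As in \cite{SCM26}, $\lesssim$ and $\gtrsim$ suppress constants and logarithms of problem parameters.

\subsection{Kalman Filter}

Let $\Sigma$ be the stabilizing solution of the filtering Riccati equation. The system starts in steady state, meaning that $x_0\sim\Ncal(0,\Sigma)$ independently of the noise and inputs. Put $\Sigma_e=C\Sigma C^\top+\Sigma_v$, $F=A\Sigma C^\top\Sigma_e^{-1}$ and $\Abar=A-FC$. The filter starts from $\xhat_0=0$ and evolves as
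\begin{equation}\label{eq:filter}
\xhat_{t+1}=\Abar\xhat_t+Bu_t+Fy_t=A\xhat_t+Bu_t+Fe_t,\qquad e_t:=y_t-C\xhat_t.
\end{equation}
Under our assumptions the innovations $e_t$ are i.i.d.\ $\Ncal(0,\Sigma_e)$ and independent of the inputs, and $\Abar$ has spectral radius less than one \cite{AM05}. Fix $\rho\in(0,1)$ and $C_\rho$ such that $\norm{\Abar^k}\le C_\rho\rho^k$ for all $k\ge0$. We set $u_t$, $y_t$ and $\xhat_t$ to zero for $t<0$.

\subsection{Auto-regressive Model}

The model predicts the stacked future $y_{t:t+H-1}$, of dimension $\dy=mH$, from the history
\[
\zbar_t=[y_{t-1}^\top~\cdots~y_{t-L}^\top~u_{t-1}^\top~\cdots~u_{t-L}^\top]^\top,
\]
of dimension $\dz=(m+p)L$. Let $\Gcal(h)$ be the set of pairs $G_1\in\R^{h\times\dz}$, $G_2\in\R^{\dy\times h}$ with $\tf{G_1}^2\le c_0$ and $\tf{G_2}^2\le c_0$. The trained model is any
\begin{equation}\label{eq:erm}
(\hat n,\hat G_1,\hat G_2)\in\operatorname*{argmin}_{h\le r,\ (G_1,G_2)\in\Gcal(h)}\ \frac1{2T}\sum_{t=1}^T\norm{y_{t:t+H-1}-G_2G_1\zbar_t}^2 .
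\end{equation}

\section{Main Results}

We first summarize the conclusion, suppressing constants that depend on the system.

\begin{theorem}[Main result -- Informal]
Suppose that Assumptions~\ref{as:gauss} and~\ref{as:sys} hold, that $H,r\ge n$, and that $c_0$ is large enough. If $L\gtrsim\log(T)/(1-\rho)$ and $T\gtrsim L(\dz+\log(1/\delta))$, then with probability at least $1-\delta$ a single matrix $S$ satisfies
\[
\norm{\xhat_t-S\hat G_1\zbar_t}^2\lesssim\frac HT\Big(r(\dy+\dz)+\log\frac1\delta\Big)\norm{\zbar_t}^2+\rho^{2L}\norm{\xhat_{t-L}}^2
\]
on every new input-output sequence. When $\hat n=n$, it can be taken invertible.
\end{theorem}

The precise version is Theorem~\ref{thm:latent}, and Corollary~\ref{cor:source} puts it in the form stated in \cite{SCM26}. We reach it through the regression structure of the data and two statistical bounds.

\subsection{Filter Approximation Results}

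Define the extended controllability and observability matrices
\[
\Ccal=[F~~\Abar F~\cdots~\Abar^{L-1}F~~B~~\Abar B~\cdots~\Abar^{L-1}B],\qquad
\Ocal=[C^\top~(CA)^\top~\cdots~(CA^{H-1})^\top]^\top .
\]
Iterating the first form of \eqref{eq:filter} backwards and the second form forwards gives, for any input-output sequence,
\begin{equation}\label{eq:regression}
\xhat_t=\Ccal\zbar_t+\Abar^L\xhat_{t-L},\qquad y_{t:t+H-1}=\Ocal\xhat_t+\xi_t .
\end{equation}
Here block $i$ of $\xi_t$, for $0\le i<H$, is $e_{t+i}+\sum_{j=0}^{i-1}CA^{i-1-j}(Bu_{t+j}+Fe_{t+j})$. Thus \eqref{eq:erm} is a regression with coefficient $\Ocal\Ccal$, noise $\xi_t$ and bias $\Ocal\Abar^L\xhat_{t-L}$.

\subsection{Statistical Results}\label{sec:stat}

Fix $\delta\in(0,1)$. Our bounds involve three scales of the training data,
\[
\nu=H\norm{\Sigma[\xi_1]},\qquad\gamma=\norm{\Sigma[\zbar_T]},\qquad\lambda=\lambda_{\min}(\Sigma[\zbar_L]),
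\]
where $\lambda>0$ by Appendix~\ref{app:prelim}, and a complexity $\Gamma$ defined by
\[
\ell=\log\frac5\delta,\qquad J=\Log\frac{c_0^2T\gamma\,(1+\ell/\dz)}{\nu},\qquad\Gamma=r(\dy+\dz)J+\ell .
\]
Note that $\ell,J\ge1$.

\begin{theorem}[In-sample prediction error]\label{thm:pred}
Suppose that Assumptions~\ref{as:gauss} and~\ref{as:sys} hold, that $n\le r$ and $\max\{\tf{\Ocal}^2,\tf{\Ccal}^2\}\le c_0$, and that the history is long enough for
\begin{equation}\label{eq:Lcond}
T\,\norm{\Ocal\Abar^L}^2\,\norm{\Sigma[\xhat_T]}\le\nu .
\end{equation}
Then, with probability at least $1-3\delta/5$,
\[
\frac1T\sum_{t=1}^T\norm{(\hat G_2\hat G_1-\Ocal\Ccal)\zbar_t}^2\le\frac{160\,\nu\Gamma}{T}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:pred}. The error matrix has low rank, so it is a product of two thin factors. Independent Gaussian perturbations of the factors leave the product unchanged on average. Smoothing therefore costs nothing in the noise term, which is linear in the product, and its remaining cost is governed by the number of entries in the factors.

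\begin{theorem}[Parameter estimation error]\label{thm:param}
In the setting of Theorem~\ref{thm:pred}, suppose also that
\begin{equation}\label{eq:Tcond}
T\ge48L\Big(\dz\Log\frac{T\gamma}{L\lambda}+\ell\Big).
\end{equation}
Then, with probability at least $1-\delta$,
\[
\tf{\hat G_2\hat G_1-\Ocal\Ccal}^2\le\frac{1280\,\nu\Gamma}{\lambda T}.
\]
\end{theorem}

The proof is in Appendices~\ref{app:pe} and~\ref{app:param}. It rests on the fact that, given everything before its window, $\zbar_t$ has covariance exactly $\Sigma[\zbar_L]$. No approximation of the dynamics is involved.

\subsection{Latent Recovery Result}\label{sec:latent}

Suppose that $\Ocal$ has full column rank. A natural way to read a state from the network is to apply $\Ocal^\dagger$ to its forecast. This amounts to choosing $S=\Ocal^\dagger\hat G_2$, and $\Ocal^\dagger\Ocal=I$ gives
\begin{equation}\label{eq:identity}
S\hat G_1-\Ccal=\Ocal^\dagger(\hat G_2\hat G_1-\Ocal\Ccal).
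\end{equation}

\begin{theorem}[Latent state recovery]\label{thm:latent}
In the setting of Theorem~\ref{thm:param}, let $\Ocal$ have full column rank and let $S=\Ocal^\dagger\hat G_2$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, simultaneously for all $t$ and all new sequences $\{(u_\tau,y_\tau)\}_{\tau=0}^{t-1}$,
\[
\norm{\xhat_t-S\hat G_1\zbar_t}\le\frac{36}{\sigma_n(\Ocal)}\sqrt{\frac{\nu\Gamma}{\lambda T}}\;\norm{\zbar_t}+C_\rho\rho^L\norm{\xhat_{t-L}} .
\]
\item[(b)] Let $\sigma_\star=\sigma_n(\Ocal\Ccal)$. Then $\sigma_n(\Ocal)^2=\sigma_\star$ and $S$ is invertible whenever
\begin{equation}\label{eq:robust}
\hat n=n,\qquad\Ocal^\top\Ocal=\Ccal\Ccal^\top,\qquad2\norm{\hat G_2\hat G_1-\Ocal\Ccal}\le\sigma_\star .
\end{equation}
\end{enumerate}
\end{theorem}

The conditions \eqref{eq:robust} are the dimension, balance and robustness hypotheses of \cite{SCM26}. To recover their statement it only remains to translate notation. With $s_T=\norm{C\Sigma[\xhat_T]C^\top+\Sigma_e}+\norm{\Sigma_u}$, their quantities are
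\begin{gather*}
C_{\zbar}(\delta)=s_T\Big(\dz+\log\frac{2T}\delta\Big),\qquad C_\xi(\delta)=\norm{\Sigma[\xi_1]}\Big(\dy+\log\frac{2T}\delta\Big),\\
\Lambda(\delta)=\frac T\nu\Big(6\sqrt{C_\xi(\delta)C_{\zbar}(\delta)}+2c_0C_{\zbar}(\delta)\Big),
\end{gather*}
and their error rate is
\[
\Ecal=\frac{\norm{\Sigma[\xi_1]}H}{\lambda\,\sigma_\star T}\Big(r(\dy+\dz)\Log\big(C_0\Lambda(\delta)\big)+\log\frac T\delta\Big).
\]
They leave the covering constant $C_0$ and a scalar $\beta$ unspecified. We may take any $C_0\ge c_0$ and any $\beta\ge\Log\norm{\Ocal}$.

\begin{corollary}[Theorem 4 of \cite{SCM26}, detailed version]\label{cor:source}
Suppose that Assumptions~\ref{as:gauss} and~\ref{as:sys} hold, that $\Ocal$ and $\Ccal$ have rank $n$ and $\max\{\tf{\Ocal}^2,\tf{\Ccal}^2\}\le c_0$, and that
\[
L\ge L_1:=\frac{\beta}{1-\rho}\Log\frac{C_\rho^2T\norm{\Ocal}\norm{\Sigma[\xhat_T]}}{\norm{\Sigma[\xi_1]}},\qquad
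T\ge150L\Big(\dz\Log\frac{2T\gamma}{3L\lambda}+\log\frac1\delta\Big).
\]
With probability at least $1-\delta$, if \eqref{eq:robust} holds then there is an invertible $S$ such that
\[
\norm{\xhat_t-S\hat G_1\zbar_t}^2\le37^2\,\Ecal\,\norm{\zbar_t}^2
\]
for every new sequence satisfying
\[
L\ge L_3:=\frac{\beta}{1-\rho}\Log\frac{C_\rho^2\norm{\xhat_{t-L}}^2}{\Ecal\norm{\zbar_t}^2}.
\]
Let $\Lambda=c_0\dz s_T\dy\norm{\Sigma[\xi_1]}$. The same statement holds with $\Log(T\Lambda)$ in place of $\Log(C_0\Lambda(\delta))$ in $\Ecal$, as in the main text of \cite{SCM26}, once the bound is multiplied by $2+\Log(\norm{\Sigma_v}^{-4})$.
\end{corollary}

Theorem~\ref{thm:latent} and Corollary~\ref{cor:source} are proved in Appendix~\ref{app:latent}. The further condition $L\gtrsim L_2$ of \cite{SCM26} is not needed.

\begin{remark}
Two conventions enter the comparison. First, we read the logarithms of system quantities in \cite{SCM26} as being at least one, since otherwise the bounds could be negative. Second, $L_3$ is taken from the detailed statement that is proved in Appendix~E of \cite{SCM26}. Their main text prints $\xhat_t$ in place of $\xhat_{t-L}$, which cannot suffice if $S$ is to be independent of the new sequence. Indeed, for $n=1$ and $\Abar,B\ne0$, the input $u_{t-L-1}$ can make $\xhat_t$ equal to either $\Ccal\zbar_t$ or $0$ while $\zbar_t$ is held fixed.
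\end{remark}

\section{Conclusion \& Discussion}

Latent state recovery follows from two exponential moment bounds, one smoothing inequality and one identity. The short proof also shows what each hypothesis does. The bound on the spectral radius of $A$ only keeps $\gamma$ and $\norm{\Sigma[\xhat_T]}$ polynomial in $T$, so that their logarithms are small. The conditions \eqref{eq:robust} express the rate through the Hankel matrix and make $S$ invertible. They are not needed to read the state linearly from the hidden layer, so Theorem~\ref{thm:latent}(a) still applies when the search in \eqref{eq:erm} returns $\hat n>n$.

Like the theorem of \cite{SCM26}, our results concern global minimizers. The proof uses only that the trained weights are feasible and have loss at most that of $(\Ccal,\Ocal)$. We have not revisited the separate result of \cite{SCM26} on the optimization landscape, and we do not address whether gradient methods reach this level of loss under the norm constraint.

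\appendix

\section{Preliminaries}\label{app:prelim}

Let $g_t=(\Sigma_e^{-1/2}e_t,\Sigma_u^{-1/2}u_t)$. These are i.i.d.\ standard Gaussian vectors, and we set $\Fcal_t=\sigma(g_s:0\le s<t)$. The recursion \eqref{eq:filter} is linear and time-invariant, and it starts from zero. Hence there are deterministic matrices $M_j$ and $K_j$, not depending on $t$, with
\begin{equation}\label{eq:causal}
\zbar_t=\sum_{j=1}^tM_jg_{t-j},\qquad\xi_t=\sum_{j=0}^{H-1}K_jg_{t+j}.
\end{equation}
In particular $\Sigma[\zbar_t]=\sum_{j\le t}M_jM_j^\top$ increases with $t$, and so does $\Sigma[\xhat_t]$, for the same reason. Running the filter recovers $g_0,\dots,g_{L-1}$ from $\zbar_L$. The square matrix $[M_1~\cdots~M_L]$ is therefore invertible, and $\lambda>0$.

Let $Z$, $\Xi$ and $\Bcal$ be the matrices with columns $\zbar_t$, $\xi_t$ and $\Ocal\Abar^L\xhat_{t-L}$, for $1\le t\le T$. By \eqref{eq:regression}, the matrix of training targets is $\Ocal\Ccal Z+\Xi+\Bcal$. We will use two standard facts about Gaussians.

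\begin{lemma}[Gaussian smoothing]\label{lem:smooth}
Let $f$ be a random function on $\R^q$ whose realizations are continuous and of polynomial growth. Suppose that $\E e^{f(\theta)}\le1$ for each fixed $\theta$. Then, with probability at least $1-e^{-\ell}$, for all $\theta\in\R^q$ and $\eps\in(0,1]$,
\[
\E_\omega f(\theta+\eps\omega)\le\tfrac12\norm{\theta}^2+q\log(1/\eps)+\ell ,
\]
where $\E_\omega$ averages over $\omega\sim\Ncal(0,I_q)$ with $f$ held fixed.
\end{lemma}

\begin{proof}
By Tonelli's theorem and Markov's inequality, $\E_\omega e^{f(\omega)}\le e^\ell$ with probability at least $1-e^{-\ell}$. For any $\theta$ and $\eps$, the change of variables $\omega\mapsto\theta+\eps\omega$ and Jensen's inequality give
\[
\E_\omega e^{f(\omega)}=\eps^q\,\E_\omega e^{f(\theta+\eps\omega)+\frac12\norm{\omega}^2-\frac12\norm{\theta+\eps\omega}^2}\ge\eps^q\,e^{\E_\omega f(\theta+\eps\omega)-\frac12\norm{\theta}^2},
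\]
where we dropped the term $q(1-\eps^2)/2\ge0$ from the exponent. Take logarithms.
\end{proof}

\begin{lemma}[Bounded energy]\label{lem:energy}
Let $\zeta_1,\dots,\zeta_T\in\R^q$ be centered Gaussian vectors, arbitrarily dependent, with covariances at most $sI$. Then $\sum_t\norm{\zeta_t}^2\le4sT(q+\ell)$ with probability at least $1-e^{-\ell}$.
\end{lemma}

\begin{proof}
We may assume $s>0$. Diagonalizing the covariance gives $\E e^{\norm{\zeta_t}^2/(4s)}\le2^{q/2}\le e^q$. By convexity, $\E e^{\sum_t\norm{\zeta_t}^2/(4sT)}\le e^q$ as well. Apply Markov's inequality.
\end{proof}

In particular, with probability at least $1-e^{-\ell}=1-\delta/5$,
\begin{equation}\label{eq:Z}
\tf{Z}^2\le4T\gamma(\dz+\ell).
\end{equation}

\section{In-Sample Prediction Error (Proof of Theorem~\ref{thm:pred})}\label{app:pred}

\subsection{Martingale offset complexity}

\begin{lemma}[Offset bound]\label{lem:offset}
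With probability at least $1-2\delta/5$, every $\Delta\in\R^{\dy\times\dz}$ of rank at most $2r$ with $\tf{\Delta}\le2c_0$ satisfies
\[
4\ip{\Xi}{\Delta Z}-\tf{\Delta Z}^2\le48\,\nu\Gamma .
\]
\end{lemma}

\begin{proof}
\emph{A fixed matrix.} Fix $D\in\R^{\dy\times\dz}$. Using \eqref{eq:causal} and collecting the terms that contain $g_s$, we get
\[
\ip{\Xi}{DZ}=\sum_{s=1}^{T+H-1}g_s^\top a_s,\qquad a_s=\sum_{\substack{1\le t\le T,\ 0\le j<H\\ t+j=s}}K_j^\top D\zbar_t .
\]
Each $a_s$ is $\Fcal_s$-measurable, so successive conditioning gives $\E\exp\sum_s(g_s^\top a_s-\frac12\norm{a_s}^2)=1$. Each $a_s$ has at most $H$ terms and $\sum_jK_jK_j^\top=\Sigma[\xi_1]$, so Cauchy--Schwarz gives
\[
\sum_s\norm{a_s}^2\le H\sum_{t,j}\norm{K_j^\top D\zbar_t}^2\le\nu\tf{DZ}^2 .
\]
Hence $\E\exp(\ip{\Xi}{DZ}-\frac\nu2\tf{DZ}^2)\le1$. Replacing $D$ by $D/(4\nu)$, we have
\[
\E e^{\phi(D)}\le1,\qquad\text{where}\quad\phi(D)=\frac{8\ip{\Xi}{DZ}-\tf{DZ}^2}{32\nu}.
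\]

\emph{Smoothing.} Let $k=\min\{2r,\dy\}$. Apply Lemma~\ref{lem:smooth}, with $q=k(\dy+\dz)$, to
\[
f(U,V)=\phi\big(c_0UV/\sqrt{\dy}\big),\qquad U\in\R^{\dy\times k},\ V\in\R^{k\times\dz}.
\]
Work on the event where its conclusion and \eqref{eq:Z} both hold. Given $\Delta$, choose $Q\in\R^{\dy\times k}$ with orthonormal columns such that $QQ^\top\Delta=\Delta$. Take
\[
\theta=\big(\sqrt{\dy}\,Q,\ Q^\top\Delta/c_0\big),\qquad\eps=e^{-J/2},
\]
so that $\norm{\theta}^2\le k\dy+4$. Write $(U,V)=\theta+\eps\omega$ and $D=c_0UV/\sqrt{\dy}$. The factors $U$ and $V$ are independent under $\E_\omega$, so $\E_\omega D=\Delta$. Moreover $\E_\omega U^\top U=(1+\eps^2)\dy I\preceq2\dy I$, so
\[
\E_\omega\tf{DZ}^2\le2c_0^2\,\E_\omega\tf{VZ}^2=2\tf{\Delta Z}^2+2kc_0^2\eps^2\tf{Z}^2\le2\tf{\Delta Z}^2+8k\dz\nu .
\]
The last step uses \eqref{eq:Z} and the definition of $J$. Therefore
\begin{align*}
4\ip{\Xi}{\Delta Z}-\tf{\Delta Z}^2&\le16\nu\,\E_\omega f(\theta+\eps\omega)+4k\dz\nu\\
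&\le\nu\big(8k\dy+32+8k(\dy+\dz)J+16\ell+4k\dz\big)\le48\,\nu\Gamma,
\end{align*}
since $k\le2r$ and $J,\ell\ge1$.
\end{proof}

\subsection{Finalizing the Proof of Theorem~\ref{thm:pred}}

From now on let $\Delta=\hat G_2\hat G_1-\Ocal\Ccal$. It has rank at most $2r$, and $\tf{\Delta}\le2c_0$. The pair $(\Ccal,\Ocal)$ is feasible in \eqref{eq:erm}, so $\tf{\Xi+\Bcal-\Delta Z}^2\le\tf{\Xi+\Bcal}^2$. Expanding and doubling gives
\[
2\tf{\Delta Z}^2\le4\ip{\Xi+\Bcal}{\Delta Z}\le4\ip{\Xi}{\Delta Z}+8\tf{\Bcal}^2+\tfrac12\tf{\Delta Z}^2 .
\]
Lemma~\ref{lem:energy} for the vectors $\xhat_{t-L}$, together with \eqref{eq:Lcond}, gives $\tf{\Bcal}^2\le4\nu(n+\ell)\le4\nu\Gamma$ with probability at least $1-\delta/5$. Combining this with Lemma~\ref{lem:offset}, we get $\frac12\tf{\Delta Z}^2\le48\nu\Gamma+32\nu\Gamma$ with probability at least $1-3\delta/5$. \qed

\section{Persistence of Excitation}\label{app:pe}

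\begin{lemma}[Persistence of excitation]\label{lem:pe}
If \eqref{eq:Tcond} holds, then $ZZ^\top\succeq\frac{\lambda T}8I$ with probability at least $1-2\delta/5$.
\end{lemma}

\begin{proof}
\emph{A fixed vector.} Fix $\theta\in\R^{\dz}$ and $t\ge L$. By \eqref{eq:causal}, the conditional law of $\zbar_t$ given $\Fcal_{t-L}$ is Gaussian with covariance $\Sigma[\zbar_L]\succeq\lambda I$. A scalar $X\sim\Ncal(\mu,s^2)$ has $\E e^{-X^2}=(1+2s^2)^{-1/2}e^{-\mu^2/(1+2s^2)}$, so
\begin{equation}\label{eq:laplace}
\E\big[e^{-(\theta^\top\zbar_t)^2/\lambda}\,\big|\,\Fcal_{t-L}\big]\le(1+2\norm{\theta}^2)^{-1/2}.
\end{equation}
Let $N=\lfloor T/L\rfloor-1$, and for $0\le j<L$ let $R_j=\sum_{i=1}^N(\theta^\top\zbar_{j+iL})^2/\lambda$. Since $\zbar_s$ is $\Fcal_s$-measurable, we can apply \eqref{eq:laplace} to the terms of $R_j$ from last to first. This gives $\E e^{-R_j}\le(1+2\norm{\theta}^2)^{-N/2}$. By convexity, the same bound holds for $\E e^{-\sum_jR_j/L}$. The times $j+iL$ are distinct and lie in $[1,T]$, so $\sum_jR_j\le\norm{Z^\top\theta}^2/\lambda$. Hence
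\[
\E e^{f(\theta)}\le1,\qquad\text{where}\quad f(\theta)=\frac N2\log(1+2\norm{\theta}^2)-\frac{\norm{Z^\top\theta}^2}{L\lambda}.
\]

\emph{Smoothing.} Work on the event where \eqref{eq:Z} and the conclusion of Lemma~\ref{lem:smooth} for this $f$ both hold. Let $\theta$ be any unit vector, and take $\eps=e^{-J_0/2}$ with $J_0=\Log\frac{T\gamma}{L\lambda}$. We have $\norm{\theta+\eps\omega}\ge1$ whenever $\theta^\top\omega\ge0$, which has probability $1/2$. Thus
\[
\E_\omega f(\theta+\eps\omega)\ge\frac N4\log3-\frac{\norm{Z^\top\theta}^2+\eps^2\tf{Z}^2}{L\lambda}\ge\frac N4-\frac{\norm{Z^\top\theta}^2}{L\lambda}-4(\dz+\ell).
\]
By Lemma~\ref{lem:smooth}, the left side is at most $\frac12+\frac12\dz J_0+\ell$. Using $N\ge T/L-2$ and $J_0,\ell\ge1$, and then \eqref{eq:Tcond}, we conclude that
\[
\frac{\norm{Z^\top\theta}^2}{L\lambda}\ge\frac T{4L}-6(\dz J_0+\ell)\ge\frac T{8L}.\qedhere
\]
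\end{proof}

\section{Parameter Estimation Error (Proof of Theorem~\ref{thm:param})}\label{app:param}

Theorem~\ref{thm:pred} and Lemma~\ref{lem:pe} hold together with probability at least $1-\delta$. On that event, $\frac{\lambda T}8\tf{\Delta}^2\le\tf{\Delta Z}^2\le160\,\nu\Gamma$. \qed

\section{Latent State Recovery (Proofs of Theorem~\ref{thm:latent} and Corollary~\ref{cor:source})}\label{app:latent}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
By \eqref{eq:regression} and \eqref{eq:identity}, every input-output sequence satisfies
\[
\xhat_t-S\hat G_1\zbar_t=\Abar^L\xhat_{t-L}-\Ocal^\dagger\Delta\zbar_t .
\]
Part (a) follows from Theorem~\ref{thm:param}, since $\norm{\Ocal^\dagger}=1/\sigma_n(\Ocal)$ and $1280<36^2$.

For (b), let $P=\Ocal^\top\Ocal=\Ccal\Ccal^\top\succ0$. The nonzero eigenvalues of $(\Ocal\Ccal)^\top\Ocal\Ccal=\Ccal^\top P\Ccal$ are those of $P\Ccal\Ccal^\top=P^2$. Hence $\sigma_n(\Ocal)=\sigma_n(\Ccal)=\sqrt{\sigma_\star}$. By \eqref{eq:identity} and \eqref{eq:robust}, $\norm{S\hat G_1-\Ccal}\le\sqrt{\sigma_\star}/2<\sigma_n(\Ccal)$. So $S\hat G_1$ has rank $n$, and the $n\times n$ matrix $S$ is invertible.
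\end{proof}

\begin{remark}
If only $\hat n=n$ is assumed, part (a) still holds for some invertible matrix close to $S$. This is because invertible matrices are dense and the inequality $1280<36^2$ is strict.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
We may assume $n\le r$, since otherwise $\hat n\ne n$. The condition on $T$ implies \eqref{eq:Tcond}, because $48(1+\log\frac32+\log5)<150$. Next, for any $X$, the inequality $L\ge\beta\Log(X)/(1-\rho)$ implies
\[
\rho^{2L}\le e^{-2\beta\Log X}\le e^{-\beta-\Log X},\qquad\text{and so}\qquad\rho^{2L}X\max\{1,\norm{\Ocal}\}\le1 .
\]
Thus $L\ge L_1$ implies \eqref{eq:Lcond}, and $L\ge L_3$ implies $C_\rho\rho^L\norm{\xhat_{t-L}}\le\sqrt{\Ecal}\norm{\zbar_t}$.

It remains to compare logarithms. Every coordinate of $\zbar_T$ has variance at most $s_T$, so $\gamma\le\dz s_T$. Also $\ell\le\log(T/\delta)$, since $T\ge5$. It follows that $\gamma(1+\ell/\dz)\le C_{\zbar}(\delta)$, and hence $J\le\Log(C_0\Lambda(\delta))$. So $\nu\Gamma/(\lambda\sigma_\star T)\le\Ecal$, and Theorem~\ref{thm:latent} bounds the error by $37\sqrt{\Ecal}\norm{\zbar_t}$.

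For the last statement, \eqref{eq:Tcond} gives $1+\ell/\dz\le T$. Each of $\nu$, $\dz s_T$ and $\dy\norm{\Sigma[\xi_1]}$ is at least $\norm{\Sigma_e}\ge\norm{\Sigma_v}$. Hence
\[
J\le\Log\big((T\Lambda)^2\norm{\Sigma_v}^{-4}\big)\le\big(2+\Log(\norm{\Sigma_v}^{-4})\big)\Log(T\Lambda),
\]
and the same argument applies.
\end{proof}

\end{document}
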